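\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}

\title{On an elementary proof of the small-gain theorem\\
for distributed event-triggered control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper concerns networks of input-to-state stable systems in
which each system broadcasts its state when a local error reaches a local
threshold. Under a small-gain condition, De Persis, Sailer and Wirth
constructed a nonsmooth Lyapunov function for such a network and deduced
uniform global asymptotic stability, provided that no Zeno behavior occurs.
Both results are derived here from one elementary inequality, obtained by
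looking backward in time. No calculus rule for generalized derivatives and no
Lyapunov or comparison theorem is used. Short proofs that two modified
triggering rules exclude Zeno behavior are also given.
\end{abstract}

\section{Introduction}

We study interconnected nonlinear systems whose controllers know only the most
recently broadcast states of the subsystems. In event-triggered control
(\cite{tabuada}) a broadcast takes place when this information has become too
inaccurate. De Persis, Sailer and Wirth showed in \cite{dsw} (see also
\cite{dsw13}) that each subsystem can make this decision alone, if the
subsystems have input-to-state stability (ISS) Lyapunov functions $V_i$ whose
gains satisfy a small-gain condition along a path $\sigma$. Their main result
has two parts. The function
\begin{equation}\label{V}
V(x)=\max_i\sigma_i^{-1}(V_i(x_i))
\end{equation}
satisfies a decrease condition in the sense of Clarke as long as the errors
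respect the thresholds (\cite[Theorem~2]{dsw}). If the events do not
accumulate, the closed loop is uniformly globally asymptotically stable
(\cite[Theorem~3]{dsw}).

The construction \eqref{V} goes back to \cite{jmw} for two systems and to
\cite{drw} for networks; a recent survey is \cite{jl}. The small-gain
condition quickly shows that a $V_i$ attaining the maximum is decreasing. The
work lies in passing from this fact to the nonsmooth function $V$, and from
there to the solutions. In \cite{dsw} this takes the chain rule and the
maximum rule for Clarke gradients, a further chain rule along absolutely
continuous curves, and a Lyapunov theorem for time-varying Carath\'eodory
systems. Later proofs of related theorems use forward Dini derivatives
(\cite{dm}, \cite[Theorem~2]{myl}). They still differentiate the maximum,
keeping track of all indices which attain it, and then appeal to a Lyapunov
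theorem. For gains aggregated by maximization one can also go through a
trajectory-based small-gain theorem (\cite{kj}).

The aim of this paper is to remove these steps. To show that $V$ will be
smaller a moment later, every term of the maximum must be controlled. To show
that $V$ \emph{was larger a moment earlier}, one term suffices. This gives
Lemma~\ref{lem}. Applied to a straight line, the lemma yields the decrease
condition. Applied to a solution at its first contact with a linearly falling
level, it yields stability and uniform attractivity at once. The two
applications are independent of each other. As in the statements of
\cite{dsw}, the feedback may be discontinuous and the $V_i$ need only be
differentiable.

The function $V$, the thresholds and the comparison of gains which opens the
proof of Lemma~\ref{lem} are taken from \cite{drw,dsw}. Examining left
derivatives at a first contact is a classical device in differential
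inequalities, associated with M\"uller and Kamke (see \cite{walter}), and
Lyapunov functions whose sublevel sets are boxes are familiar from monotone
systems (\cite{rrd}). Our contribution is to observe that this device replaces
all of the nonsmooth analysis in \cite{dsw}, including the part about Clarke
gradients.

Sections~\ref{s.prelim}--\ref{s.lyap} recall the setting and contain no new
material. The proof occupies Section~\ref{s.main}. Section~\ref{s.ex} and the
Appendix discuss the continuity of the decay rates. The Zeno-free rules of
\cite{dsw} are revisited in Section~\ref{s.zeno}.

\medskip
\noindent{\bf Notation} $\|\cdot\|$ is the Euclidean norm, $\R_+=[0,\infty)$
and $\cN=\{1,\dots,N\}$. Vectors are compared componentwise. The class
$\K_\infty$ consists of the increasing homeomorphisms of $\R_+$. As in
\cite{drw}, a function $\alpha:\R_+\to\R_+$ is positive definite if it is
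continuous and vanishes exactly at $0$. (Continuity is not mentioned in the
definition in \cite{dsw}; see Section~\ref{s.ex}.)

\section{Preliminaries}\label{s.prelim}

The network is
\begin{equation}\label{sys}
\dot x_i=f_i(x,g_i(x+e)),\qquad i\in\cN,
\end{equation}
or $\dot x=f(x,g(x+e))$ for short, with state $x=(x_1,\dots,x_N)$, error
$e=(e_1,\dots,e_N)$ and $x_i,e_i\in\R^{n_i}$. As in \cite{dsw}, the $f_i$ are
continuous, the $g_i$ are locally bounded, and solutions exist for essentially
bounded inputs $e$. Let $Z(j)$ be the set of those $i$ for which $g_i$ depends
on its $j$th argument.

Gains are combined by monotone aggregation functions
$\mu_i:\R_+^{2N}\to\R_+$. These are continuous and satisfy
$\mu_i(v)<\mu_i(w)$ for $v<w$, hence $\mu_i(v)\le\mu_i(w)$ for $v\le w$. We
need no other property.

\begin{assumption}\label{a1}
For each $i\in\cN$ there are a differentiable $V_i:\R^{n_i}\to\R_+$, functions
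$\alpha_{i1},\alpha_{i2}\in\K_\infty$, gains
$\gamma_{ij},\eta_{ij}\in\K_\infty\cup\{0\}$, a monotone aggregation function
$\mu_i$ and a positive definite $\alpha_i$ such that
$\alpha_{i1}(\|x_i\|)\le V_i(x_i)\le\alpha_{i2}(\|x_i\|)$ and
\begin{multline}\label{iss}
V_i(x_i)\ge\mu_i\big((\gamma_{ij}(V_j(x_j)))_{j\in\cN},
(\eta_{ij}(\|e_j\|))_{j\in\cN}\big)\\
\Longrightarrow\quad
\nabla V_i(x_i)f_i(x,g_i(x+e))\le-\alpha_i(\|x_i\|).
\end{multline}
Here $\eta_{ij}\ne0$ exactly when $i\in Z(j)$.
\end{assumption}

\section{Event-triggered control}\label{s.trig}

The controllers use the held state $\hat x=x+e$, with $e(0)=0$. Given
continuous triggering functions $T_j$, system $j$ broadcasts as soon as
$T_j(x_j,e_j)\ge0$. A broadcast at time $t$ sets $\hat x_j(t^+)=x_j(t)$, and
$\hat x_j$ is constant between broadcasts. A system resting at $x_j=e_j=0$
stays silent. Zeno behavior means that the event times have a finite
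accumulation point.

We consider solutions before any such accumulation point, so $\hat x$ is
piecewise constant, and we take it to be left continuous. Since $f$ is
continuous, $x(\cdot)$ then has the left derivative $f(x(t),g(x(t)+e(t)))$ at
\emph{every} $t>0$, event times included.

\section{ISS Lyapunov functions for the network}\label{s.lyap}

The small-gain condition of \cite{dsw} reads as follows; $\sigma$ is called an
$\Omega$-path.

\begin{assumption}\label{a2}
There are $\sigma_i\in\K_\infty$ and $\varphi_{ij}\in\K_\infty\cup\{0\}$, with
$\varphi_{ij}\ne0$ for $i\in Z(j)$, such that for all $i\in\cN$ and $r>0$
\begin{equation}\label{sg}
G_i(r):=\mu_i\big((\gamma_{ij}(\sigma_j(r)))_{j\in\cN},
(\varphi_{ij}(r))_{j\in\cN}\big)<\sigma_i(r).
\end{equation}
On each compact subinterval of $(0,\infty)$ the $\sigma_i^{-1}$ are Lipschitz,
and their derivatives, where they exist, lie between two positive constants.
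\end{assumption}

Integrating the lower bound on $(\sigma_i^{-1})'$ shows that $\sigma_i$ is
Lipschitz on compact subintervals of $(0,\infty)$ as well. The function $V$ in
\eqref{V} is continuous, and
\begin{equation}\label{bounds}
\min_i\sigma_i^{-1}\big(\alpha_{i1}(\|x\|/\sqrt N)\big)\le V(x)\le
\max_i\sigma_i^{-1}\big(\alpha_{i2}(\|x\|)\big).
\end{equation}
Let $\partial V(x)$ be the convex hull of all limits of $\nabla V(y_k)$, where
$y_k\to x$ and $V$ is differentiable at $y_k$. If $V$ is Lipschitz near $x$,
this is the Clarke gradient.

With the convention $\max\emptyset=0$, put
\[
\hat\eta_j=\max_{i\in Z(j)}\varphi_{ij}^{-1}\circ\eta_{ij},\qquad
\chi_j=\sigma_j\circ\hat\eta_j,\qquad
E(e)=\max_j\hat\eta_j(\|e_j\|).
\]
The local conditions
\begin{equation}\label{local}
\chi_j(\|e_j\|)\le V_j(x_j),\qquad j\in\cN,
\end{equation}
imply, on applying $\sigma_j^{-1}$, the single condition
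\begin{equation}\label{EV}
E(e)\le V(x).
\end{equation}

\section{Main results}\label{s.main}

The set
\[
D=\big\{(x,e):\ G_i(\max\{V(x),E(e)\})<\sigma_i(V(x))
\text{ for all }i\in\cN\big\}
\]
is open. By \eqref{sg} it contains every pair which satisfies \eqref{EV} and
has $x\ne0$.

\begin{lemma}\label{lem}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $0<a<b$. There is
$\lambda=\lambda(a,b)>0$ with the following property. If $(x,e)\in D$,
$a\le V(x)<b$, and $z$ is a curve with $z(t)=x$ and left derivative
$f(x,g(x+e))$ at $t$, then
\[
V(z(t-h))\ge V(x)+\lambda h\qquad\text{for all sufficiently small }h>0.
\]
\end{lemma}

\begin{proof}
Let $L$ be a common Lipschitz constant of the $\sigma_i$ on $[a,b]$. Let $m>0$
be a common lower bound for $\alpha_i(\|\xi\|)$ on the compact sets
$\{\xi:\sigma_i(a)\le V_i(\xi)\le\sigma_i(b)\}$. Put $\lambda=m/(2L)$.

Write $r=V(x)$ and $R=\max\{r,E(e)\}$, and pick one $i$ with
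$V_i(x_i)=\sigma_i(r)$. For all $j$ we have $V_j(x_j)\le\sigma_j(R)$ and
$\eta_{ij}(\|e_j\|)\le\varphi_{ij}(R)$. So the value of $\mu_i$ in \eqref{iss}
is at most $G_i(R)<V_i(x_i)$, and
\begin{equation}\label{active}
\nabla V_i(x_i)f_i(x,g_i(x+e))\le-\alpha_i(\|x_i\|)\le-m.
\end{equation}
As $V_i$ is differentiable at $x_i$, for small $h>0$ we obtain
\[
\sigma_i\big(V(z(t-h))\big)\ \ge\ V_i(z_i(t-h))\ \ge\ \sigma_i(r)+\tfrac m2h\
\ge\ \sigma_i(r+\lambda h).\qedhere
\]
\end{proof}

We first apply the lemma to straight lines. This gives Theorem~2 of
\cite{dsw}, together with its variant, Theorem~6 there.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold. There is a positive definite
$\alpha$ such that, for $x\ne0$, condition \eqref{EV}, and in particular
condition \eqref{local}, implies
\[
\langle p,f(x,g(x+e))\rangle\le-\alpha(\|x\|)\qquad
\text{for all }p\in\partial V(x).
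\]
The same holds at $x=0$ if $V$ is locally Lipschitz away from the origin, as
the use of Clarke gradients in \cite{dsw} presupposes.
\end{theorem}

\begin{proof}
Suppose \eqref{EV} holds and $0<a<V(x)<b$. Keep $\hat x=x+e$ fixed, so that
$F(y)=f(y,g(\hat x))$ is continuous. For $y$ near $x$ we have
$(y,\hat x-y)\in D$ and $a<V(y)<b$. Lemma~\ref{lem}, applied to
$z(s)=y+sF(y)$ at $s=0$, gives $\nabla V(y)F(y)\le-\lambda(a,b)$ whenever
$\nabla V(y)$ exists. Taking limits and convex combinations,
\[
\langle p,F(x)\rangle\le-\lambda(a,b)\qquad\text{for all }p\in\partial V(x).
\]
By \eqref{bounds}, one constant $\lambda_k>0$ therefore serves on the whole
shell $2^{k-1}\le\|x\|\le2^{k+1}$, $k\in\mathbb Z$. Let $\alpha$ interpolate
the values $\alpha(2^k)=\min\{\lambda_k,2^k\}$ linearly, with $\alpha(0)=0$.

At $x=0$ we have $E(e)=0$, and it suffices to show $f(0,g(e))=0$. Let $z$ solve
\eqref{sys} with this constant $e$ and $z(0)=0$. On any interval where
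$z\ne0$, the function $V\circ z$ is locally absolutely continuous, with
derivative negative almost everywhere by Lemma~\ref{lem}. So it cannot rise
from $0$. Hence $z\equiv0$ and $f(0,g(e))=0$.
\end{proof}

Next we apply the lemma to solutions. This gives Theorem~3 of \cite{dsw}, with
a bound on the time of convergence. Theorem~\ref{t1} is not used.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $0<a<b$ and
$\lambda=\lambda(a,b)$. Every solution in the sense of Section~\ref{s.trig}
along which \eqref{EV} holds satisfies
\begin{equation}\label{est}
V(x(s))<b\quad\Longrightarrow\quad V(x(t))<\max\{a,\ b-\lambda(t-s)\}
\end{equation}
for all $s\le t$ in its domain. In particular, if the triggering functions
\[
T_j(x_j,e_j)=\chi_j(\|e_j\|)-V_j(x_j)
\]
induce no Zeno behavior, the origin is uniformly globally asymptotically
stable.
\end{theorem}

\begin{proof}
Write $\ell(t)=\max\{a,b-\lambda(t-s)\}$. If \eqref{est} fails, there is a
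first $t>s$ with $V(x(t))=\ell(t)$, and $a\le\ell(t)<b$. By Lemma~\ref{lem},
for small $h>0$,
\[
V(x(t-h))\ge\ell(t)+\lambda h\ge\ell(t-h),
\]
so $t$ was not the first such time. This proves \eqref{est}.

The triggering rule maintains \eqref{local}, hence \eqref{EV}. Letting
$b\searrow V(x(s))$ in \eqref{est} gives $V(x(t))\le V(x(s))$. By
\eqref{bounds}, the origin is uniformly stable and solutions are uniformly
bounded. In the absence of Zeno behavior they therefore exist for all times.
Finally, \eqref{est} shows that a solution in $\{V<b\}$ at time $s$ lies in
$\{V<a\}$ from time $s+(b-a)/\lambda$ on. This is uniform global attractivity.
\end{proof}

The proof of the main result of \cite{dsw} is now complete. The remaining
sections are supplements.

\section{An example}\label{s.ex}

Theorem~\ref{t1} becomes false if the $V_i$ are merely differentiable and the
continuity of the $\alpha_i$ is dropped. Take the scalar system $\dot x=-x$,
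with $N=1$, $\mu_1=\max$, zero gains and $\sigma_1=\mathrm{id}$. Let
$w:\R_+\to(0,1]$ equal $1$ outside the intervals of length $4^{-k}$ centered
at $1+2^{-k}$, $k\ge2$. On each of these let it dip continuously to
$w(1+2^{-k})=2^{-k}$. Put
\[
V_1(x)=\int_0^{|x|}s\,w(s)\,ds.
\]
The intervals cover a part of $[1,1+h]$ of length $O(h^2)$. So $V_1$ is locally
Lipschitz with $V_1'(x)=x\,w(|x|)$ everywhere, and \eqref{iss} holds with
$\alpha_1(s)=s^2w(s)$, which is positive for $s>0$. But $0\in\partial V(1)$,
which rules out the conclusion.

Thus \cite[Theorem~2]{dsw} has to be read either with continuous $\alpha_i$, as
we have done, or with more regular $V_i$. The Appendix shows that continuously
differentiable $V_i$ suffice, and that the stability assertion needs neither
condition.

\section{On Zeno-free triggering}\label{s.zeno}

\subsection{Practical stabilization}

The first Zeno-free scheme (\cite[Theorem~5]{dsw}) needs no separate Lyapunov
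analysis.

\begin{corollary}
Let Assumptions~\ref{a1} and~\ref{a2} hold, except that \eqref{iss} is required
only when $V_i(x_i)\ge c_i$, for constants $c_i>0$. Put
$\hat c=\max_i\max\{c_i,\sigma_i^{-1}(c_i)\}$ and
\[
T_j(x_j,e_j)=\hat\eta_j(\|e_j\|)-\max\{\sigma_j^{-1}(V_j(x_j)),c_j\}.
\]
Then \eqref{est} holds whenever $\hat c\le a<b$, and there is no Zeno behavior.
\end{corollary}

\begin{proof}
Lemma~\ref{lem} uses \eqref{iss} only where $V_i(x_i)\ge\sigma_i(a)\ge c_i$.
The proof of \eqref{est} uses \eqref{EV} only where $V(x)\ge a$, and there it
follows from $E(e)\le\max\{V(x),\hat c\}$. So \eqref{est} holds, and $x$,
$\hat x$, $\dot x$ are bounded. Between two broadcasts of system $j$ the value
$\hat\eta_j(\|e_j\|)$ has to climb from $0$ to at least $c_j$. As $\dot x$ is
bounded, the time this takes has a positive lower bound.
\end{proof}

\subsection{Parsimonious triggering}

The second scheme, for $N\ge2$, involves constants $\kappa_j>0$, Lipschitz
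functions $\Theta_j:\R^N\to\R$ with $\Theta_j(0)=0$, and functions
$\psi_j\in\K_\infty$ for which $\psi_j^{-1}\circ\hat\eta_j$ is Lipschitz. Let
$\tau$ be the time since the last broadcast of system $j$, put
$d_j=\|e_j\|/\tau$, and
\[
W_j=\inf\Big\{\max_{i\ne j}s_i:\ s\in\R_+^N,\ s_j=\|x_j\|,\
\Theta_j(s)\ge d_j-\kappa_j\|x_j\|\Big\}.
\]
System $j$ broadcasts when
\begin{equation}\label{pars}
V_j(x_j)\le\chi_j(\|e_j\|)\quad\text{and}\quad
W_j\le\psi_j^{-1}(\hat\eta_j(\|e_j\|)).
\end{equation}
Broadcasts with $e_j=0$ would repeat the held value and are omitted.

\begin{proposition}\label{p1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and consider the rule just
described.
\begin{enumerate}
\item[(a)] The broadcast times have no finite accumulation point.
\item[(b)] Suppose that $\psi_j=\min_{i\ne j}\sigma_i^{-1}\circ\alpha_{i1}$ and
that \eqref{EV} implies
$\|f_j(x,g_j(x+e))\|\le\Theta_j(\|x_1\|,\dots,\|x_N\|)$, for all $j$. If a
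solution has $x(0)\ne0$ and $d_j\le\|\dot x_j\|+\kappa_j\|x_j\|$ for all $j$ and
all $t>0$, where $\dot x_j$ is the left derivative, then it satisfies
\eqref{EV} and hence \eqref{est}.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $L,K$ with $\Theta_j(s)\le L\max_is_i$ on $\R_+^N$ and
$\psi_j^{-1}(\hat\eta_j(r))\le Kr$. At a broadcast of system $j$,
\[
\|e_j\|/\tau-\kappa_j\|x_j\|\le L(\|x_j\|+W_j)\le L\|x_j\|+LK\|e_j\|.
\]
Suppose that its broadcast times $t_k$ have summable gaps
$\tau_k=t_k-t_{k-1}$, and write $\xi_k=x_j(t_k)$. Once $LK\tau_k\le1/2$, we get
\[
0<\|\xi_{k-1}-\xi_k\|\le2(\kappa_j+L)\,\tau_k\|\xi_k\|.
\]
Thus $\|\xi_{k-1}\|/\|\xi_k\|=1+O(\tau_k)$. Hence $\|\xi_k\|$ has a finite
positive limit, and $\|\xi_{k-1}-\xi_k\|\to0$. This contradicts
$\alpha_{j1}(\|\xi_k\|)\le\chi_j(\|\xi_{k-1}-\xi_k\|)$, which follows from
\eqref{pars}.

(b) Suppose \eqref{EV} holds on $[0,t]$. There $\|\dot x\|\le C\|x\|$ for a
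constant $C$, so $x(t)\ne0$. Let $j$ be any index with
$\hat\eta_j(\|e_j\|)=V(x)$ at time $t$. The vector $(\|x_i\|)_{i\in\cN}$ is
admissible in the definition of $W_j$, so
$\psi_j(W_j)\le\psi_j(\max_{i\ne j}\|x_i\|)\le V(x)$. Also
$V_j(x_j)\le\sigma_j(V(x))$. Thus \eqref{pars} holds and system $j$ broadcasts.
Consequently $E(e(t^+))<V(x(t))$, and \eqref{EV} persists beyond $t$. By left
continuity it holds throughout.
\end{proof}

Part (a) is the Zeno assertion of \cite[Theorem~7]{dsw}. It is proved there
with the help of a Lyapunov function, a discrete Gronwall inequality and a
hypothesis on the accuracy of $d_j$, none of which is needed. Part (b) has two
hypotheses which are stronger than those printed in that theorem, where
$\psi_j$ is a maximum and the accuracy of $d_j$ is imposed only at event times.
The stability argument in \cite{dsw} also needs these stronger forms, in
proving and in applying its Lemma~2. We make no stability claim for this scheme
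without them.

\section{Conclusion}

The Lyapunov inequality of \cite{dsw} and the stability of its event-triggered
network in the absence of Zeno behavior both follow from a lower bound on the
recent past of $V$. Such a bound involves a single subsystem, so the maximum
defining $V$ never has to be differentiated. The triggering rule enters the
estimate \eqref{est} only through \eqref{EV}.

\appendix
\section{Appendix}

This appendix is needed only if discontinuous decay rates are admitted.

\begin{proposition}
Let Assumptions~\ref{a1} and~\ref{a2} hold, except that the $\alpha_i$ need not
be continuous. Then the last assertion of Theorem~\ref{t2} remains true. If the
$V_i$ are continuously differentiable, so does Theorem~\ref{t1}.
\end{proposition}

\begin{proof}
Fix $x\ne0$ and an $i$ with $V_i(x_i)=\sigma_i(V(x))$, and let
$m=\alpha_i(\|x_i\|)>0$. We claim that for small $\delta>0$
\begin{equation}\label{frozen}
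\|y-x\|\le\delta,\quad E(e)\le V(x)+\delta\quad\Longrightarrow\quad
\nabla V_i(x_i)f_i(y,g_i(y+e))\le-m/2.
\end{equation}
Indeed, for small $\delta$ all the pairs $(x,y+e-x)$ lie in $D$, so the first
inequality in \eqref{active} gives $\nabla V_i(x_i)f_i(x,g_i(y+e))\le-m$. The
values $g_i(y+e)$ are bounded, since $E(e)$ bounds every component of $e$ on
which $g_i$ depends. Uniform continuity of $f_i$ on compact sets now gives
\eqref{frozen}.

\emph{Stability.} The proof of Lemma~\ref{lem} still works with $\lambda$
depending on $x$. The first-contact argument with a constant level then shows
that $V$ is nonincreasing along solutions, so only uniform attractivity is in
question. If it fails, there are $0<a<b$ and solutions which spend arbitrarily
long times in $\{a\le V\le b\}$. They contain pieces $x^k$, parametrized by
$[0,1]$, along which the drop of $V$ tends to $0$. These pieces have uniformly
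bounded speed. Hence a subsequence converges uniformly to a Lipschitz curve $z$
on which $V$ is constant. Take $x=z(1)$, integrate \eqref{frozen} along $x^k$
over $[1-h,1]$ and let $k\to\infty$. For small $h>0$ this gives
$\nabla V_i(x_i)(z_i(1-h)-x_i)\ge mh/2$. Therefore
$V_i(z_i(1-h))>V_i(x_i)$ and $V(z(1-h))>V(x)$ for small $h$, a contradiction.

\emph{The decrease condition.} If $\nabla V_i$ is continuous, then after
shrinking $\delta$ we may replace $\nabla V_i(x_i)$ by $\nabla V_i(y_i)$ and
$m/2$ by $m/4$ in \eqref{frozen}. For $y$ near $x$, every index attaining the
maximum \eqref{V} at $y$ also attains it at $x$. So this bound can take the
place of \eqref{active}, and the proofs of Lemma~\ref{lem} and Theorem~\ref{t1}
give one $\lambda$ for a whole neighborhood of $x$. Finitely many such
neighborhoods cover each shell, and the rest of the proof of Theorem~\ref{t1}
is unchanged.
\end{proof}

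\end{document}
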